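\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\mbH{{\mathbb H}}
\newcommand\mbR{{\mathbb R}}
\newcommand\bB{{\bf B}}
\newcommand\bX{{\bf X}}
\newcommand\bY{{\bf Y}}
\newcommand\mcD{{\mathcal D}}
\newcommand\mcE{{\mathcal E}}
\newcommand\mcG{{\mathcal G}}
\newcommand\mcJ{{\mathcal J}}
\newcommand\mcR{{\mathcal R}}
\newcommand\Id{{\rm Id}}
\newcommand\norm[1]{\|#1\|}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator\E{E}
\DeclareMathOperator\MI{MI}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\pen{pen}
\DeclareMathOperator\Poi{Poi}
\DeclareMathOperator\TV{TV}
\DeclareMathOperator\PE{PE}
\DeclareMathOperator\risk{risk}
\DeclareMathOperator\prox{prox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Dimension-Free Replica Formula for\\ Function-on-Scalar Regression with Gaussian Designs}
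\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the best performance that any method can attain in a high-dimensional function-on-scalar linear model with independent Gaussian predictors, Gaussian errors and i.i.d.\ random coefficient functions. The outcomes lie in any separable Hilbert space. The law of the coefficients is arbitrary, apart from a finite second moment in the Cameron--Martin norm of the errors. With $N$ subjects and $I$ predictors, we prove that the mutual information per predictor equals the minimum of an explicit functional of one operator, up to an absolute constant times $(1+I/N)N^{-1/64}$ times the signal-to-noise ratio of one predictor. The dimension of the outcome does not enter. The replica formula known for scalar outcomes therefore extends to outcomes whose dimension is comparable to $N$, much larger than $N$, or infinite. For a fixed coefficient law, $I$ proportional to $N$, and all but countably many noise levels, we also obtain the exact limits of the optimal estimation, prediction and variable selection errors. The main tool is a dimension-free central limit theorem for the posterior predictive distribution.
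\end{abstract}

\section{Introduction}
Many studies record a curve or an image for each subject, together with a long list of scalar predictors. \textit{Function-on-scalar regression} attaches a coefficient function to each predictor. The analyst must decide which of these functions are nonzero and estimate them, often along with their derivatives.

A sequence of penalized methods has been built for this task. Chen et al.\ (2016) used a concave penalty after whitening the outcomes. Barber et al.\ (2017) introduced the function-on-scalar LASSO, and Fan and Reimherr (2017) its adaptive version. Parodi and Reimherr (2018) added smoothing through the norm in the penalty. Mirshani and Reimherr (2019) gave smoothing and selection separate penalties in their method, AFSSEN, and proved oracle properties under a minimum signal condition. They compared methods by simulation, using a Gaussian design with twice as many predictors as subjects and coefficients drawn from a Gaussian process. Such comparisons raise a basic question. How small can the prediction error, the derivative error and the number of selection mistakes be, over all methods, when effects are too weak for an oracle property?

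For scalar outcomes the answer is the \textit{replica formula}. It was predicted by Tanaka (2002) and Guo and Verd\'u (2005), and proved by Reeves and Pfister (2019) and Barbier et al.\ (2019, 2020). For a fixed number of outcomes, Zhu et al.\ (2017) gave a nonrigorous replica analysis. Aubin et al.\ (2019) obtained a formula for a fixed number of linear indices under a technical assumption on their interpolation. Convex estimators with several outcomes have been analyzed by Asgari et al.\ (2025) and Ghane et al.\ (2026). In the related problem of matrix factorization, Barbier et al.\ (2024) reached ranks that grow slowly with the sample size.

The obstacle in higher outcome dimension is that the usual proofs rest on concentration of an overlap matrix, the empirical cross-covariance of two posterior draws. This concentration can fail. For standard Gaussian coefficients in dimension $d\ge 2I$, the overlap has rank at most $I$, while its mean is a nonzero multiple of the $d\times d$ identity. We show that the replica formula holds nonetheless, with an error bound that involves the coefficient law only through its total variance. To our knowledge, no earlier proof covers a general coefficient law when the outcome dimension grows with $N$. Our argument needs no concentration of an overlap or of a free energy. It shows directly that the outcome of a new subject is nearly Gaussian given the data.

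Section \ref{s:back} gives the model and the functional. Section \ref{s:theory} states the main results. Section \ref{s:impl} derives equations for the minimizer and specializes them to Gaussian process coefficients, and Section \ref{s:conc} concludes. All proofs are in the supplementary material.

\section{Background and Methodology}\label{s:back}
Let $\mbH$ be a real separable Hilbert space with norm $\norm{\cdot}$, and let $C$ be an injective covariance operator on it. The \textit{Cameron--Martin space} of $C$ is $\mbH_C=C^{1/2}(\mbH)$, with $\norm{h}_C=\norm{C^{-1/2}h}$. The trace, Hilbert--Schmidt and operator norms are $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_{op}$. We write $\MI$ for mutual information and $c$ for absolute constants that may change from line to line.

\begin{assumption}\label{a:model}
For $n=1,\dots,N$, let
\[
Y_n=\sum_{i=1}^I X_{n,i}\beta_i+\epsilon_n,\qquad \beta_i=N^{-1/2}C^{1/2}B_i .
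\]
The $X_{n,i}$ are i.i.d.\ standard normal. The $\epsilon_n$ are i.i.d.\ centered Gaussian with covariance $\gamma^{-1}C$, where $\gamma>0$. The $B_i$ are i.i.d.\ copies of a random element $B$ of $\mbH$ with $\E\norm{B}^2<\infty$. The three families are independent. We set $\mcE=\E\norm{B-\E B}^2$.
\end{assumption}

Thus $\gamma\mcE$ is the signal-to-noise ratio of one predictor over the whole sample. Sparsity corresponds to an atom of $B$ at zero. No relation is assumed between the eigenfunctions of $C$ and those of the covariance of $B$.

Let $e$ denote white noise on $\mbH$, that is, i.i.d.\ standard normal coordinates in an orthonormal basis. For a random element $U$ independent of $e$, put $\mcJ(U)=\MI(U;U+e)$. Let $\mcR$ be the set of self-adjoint operators $0\prec R\preceq\Id$ for which
\[
\pen(R)=\tr(R-\Id-\log R)
\]
is finite. We compare the regression with the \textit{one-curve model}
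\begin{equation}\label{e:one}
z=\sqrt\gamma\,R^{1/2}B+e .
\end{equation}
The choice $R=\Id$ corresponds to an orthogonal design. A smaller $R$ describes the precision lost to the other predictors, direction by direction. The relevant $R$ is found by minimizing
\[
\Psi_{\delta,\gamma}(R)=\mcJ(\sqrt\gamma R^{1/2}B)+\frac\delta2\pen(R),
\qquad \psi(\delta,\gamma)=\inf_{R\in\mcR}\Psi_{\delta,\gamma}(R).
\]
Lemma \ref{l:min} below shows that the infimum is attained.

\section{Theoretical Properties}\label{s:theory}
Our main result is nonasymptotic, so $\mbH$, $C$ and the law of $B$ may all depend on $N$. Let $\hat\beta_i=\E[\beta_i\mid\bX,\bY]$. The smallest possible in-sample prediction error in the Cameron--Martin norm is
\[
\PE(\gamma)=\frac1N\sum_{n=1}^N\E\Big\|\sum_{i=1}^I X_{n,i}(\hat\beta_i-\beta_i)\Big\|_C^2 .
\]

\begin{theorem}\label{t:main}
Suppose Assumption \ref{a:model} holds, and let $\delta=N/I$. For all $N,I\ge1$,
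\begin{enumerate}
\item the mutual information satisfies
\[
\Big|\frac1I\MI(\beta_1,\dots,\beta_I;\bY\mid\bX)-\psi(\delta,\gamma)\Big|\le c\,\gamma\mcE\,(1+\delta^{-1})\,N^{-1/64};
\]
\item if $R_\gamma$ minimizes $\Psi_{\delta,\gamma}$, then
\[
\int_1^2\big|\PE(\gamma)-\gamma^{-1}\tr(\Id-R_\gamma)\big|\,d\gamma\le c\,\frac{\mcE}{\delta}\,(1+\delta^{-1})\,N^{-1/128}.
\]
\end{enumerate}
\end{theorem}

For scale, both terms in part 1 lie in $[0,\gamma\mcE/2]$, and $\mcE/\delta$ is the prediction error of the prior mean. The bounds are negligible on these scales whenever $I=o(N^{65/64})$. For example, let $\mbH=\mbR^d$, let $\gamma$ and $I/N$ be bounded, and let the coordinates of $B$ have bounded variances and any dependence. Then the information per scalar coefficient is $\psi/d+O(N^{-1/64})$ uniformly in $d$, whether $d=1$, $d=N$ or $d=e^N$. In part 2, other ranges of $\gamma$ follow by rescaling $B$.

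To describe general losses we fix the coefficient law.

\begin{assumption}\label{a:fixed}
The space $\mbH$, the operator $C$, the law of $B$ and $\gamma$ do not depend on $N$, and $N/I\to\delta\in(0,\infty)$. The functional $\Psi_{\delta,\gamma}$ has a unique minimizer $R_\star$.
\end{assumption}

By Lemma \ref{l:min}, the uniqueness requirement excludes at most countably many values of $\gamma$.

\begin{theorem}\label{t:risk}
Suppose Assumptions \ref{a:model} and \ref{a:fixed} hold, and let $z$ follow \eqref{e:one} with $R=R_\star$.
\begin{enumerate}
\item For any decision problem about $B_1$ with a bounded loss, the Bayes risk given $(\bX,\bY)$ converges to the Bayes risk for $B$ given $z$.
\item Let $L$ be a bounded operator from $\mbH_C$ to a Hilbert space, and let $A=LC^{1/2}$. Then
\[
\sum_{i=1}^I\E\norm{L(\hat\beta_i-\beta_i)}^2\to\gamma^{-1}\tr\big(A(R_\star^{-1}-\Id)A^*\big).
\]
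\item Let $\mathcal S=\{i:\beta_i\neq0\}$ and $q=P(B\ne0\mid z)$. With the infimum over all selection rules,
\[
\inf_{\hat{\mathcal S}}\ \frac1I\E\big|\hat{\mathcal S}\,\triangle\,\mathcal S\big|\to\E\min(q,1-q).
\]
\end{enumerate}
\end{theorem}

If $L$ is the inclusion into $\mbH$, part 2 gives the optimal estimation error, which is also the optimal excess prediction error for a new subject. If $\mbH_C$ is a Sobolev space and $L$ is differentiation, it gives the optimal error for derivatives. Under these assumptions the limits are lower bounds for every method, including AFSSEN with any tuning, and posterior rules attain them.

\section{Implementation}\label{s:impl}
To evaluate these limits one needs the minimizer. Write $\Sigma(R)=\E\Cov(B\mid z)$ in the model \eqref{e:one}.

\begin{lemma}\label{l:min}
Let $\E\norm B^2<\infty$ and $\delta,\gamma>0$.
\begin{enumerate}
\item Every minimizing sequence for $\Psi_{\delta,\gamma}$ has a subsequence that converges in $\norm\cdot_2$ to a minimizer.
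\item Every minimizer satisfies $R^{-1}=\Id+(\gamma/\delta)\Sigma(R)$.
\item For each $\delta$, the minimizer is unique for all but countably many $\gamma$.
\end{enumerate}
\end{lemma}

Now suppose $\sqrt N\beta_i$ is zero with probability $1-\pi$, where $0<\pi<1$, and is otherwise a centered Gaussian process with paths in $\mbH_C$. On the second event, $B$ is Gaussian with summable eigenvalues $\theta_j$, which we take to be positive. This covers the kernels simulated by Mirshani and Reimherr (2019). Their Mat\'ern errors of order $3/2$ have the Sobolev space of order two as $\mbH_C$, and it contains Mat\'ern paths of orders $5/2$ and $7/2$.

\begin{lemma}\label{l:gp}
For this law, a unique minimizer $R_\star$ is diagonal in the eigenbasis of $B$. Let $r_j$ be its eigenvalues, $z_j$ the coordinates of $z$, and $\lambda_j=\gamma r_j\theta_j$. Then
\begin{align*}
\log\frac q{1-q}&=\log\frac\pi{1-\pi}+\frac12\sum_j\Big(\frac{\lambda_j}{1+\lambda_j}z_j^2-\log(1+\lambda_j)\Big),\\
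\frac1{r_j}&=1+\frac{\gamma\theta_j}\delta\Big(\pi-\frac{\lambda_j}{(1+\lambda_j)^2}\E[q^2z_j^2]\Big).
\end{align*}
\end{lemma}

If these equations have several solutions, $R_\star$ is the one with the smallest value of $\Psi_{\delta,\gamma}$. The coordinate update of AFSSEN keeps a predictor when the $\mbH$ norm of a partial residual is large. The optimal rule in the one-curve model thresholds a different quadratic form, whose weights $\lambda_j/(1+\lambda_j)$ are also the optimal smoothing factors.

\section{Conclusion}\label{s:conc}
For Gaussian designs, Gaussian errors and i.i.d.\ coefficients, the information in a function-on-scalar regression is determined by a problem about one curve, with an error bound free of the outcome dimension. For a fixed coefficient law and generic noise level, that problem also gives the optimal estimation and selection errors in the proportional regime. The exponent $1/64$ has not been optimized, and the bound is not meant for numerical use at moderate $N$. We do not treat correlated predictors, and the bound is uninformative once $I$ exceeds $N^{65/64}$. We also make no claim that the optimal rules can be computed efficiently.

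\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aizenman, M., Sims, R. and Starr, S. (2003). Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \textit{Phys. Rev. B} 68.

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N. and Zdeborov\'a, L. (2019). The committee machine: computational to statistical gaps in learning a two-layers neural network. \textit{J. Stat. Mech.}

Barber, R. F., Reimherr, M. and Schill, T. (2017). The function-on-scalar LASSO with applications to longitudinal GWAS. \textit{Electron. J. Stat.} 11.

Barbier, J., Ko, J. and Rahman, A. (2024). A multiscale cavity method for sublinear-rank symmetric matrix factorization. Preprint.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \textit{PNAS} 116.

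Barbier, J., Macris, N., Dia, M. and Krzakala, F. (2020). Mutual information and optimality of approximate message-passing in random linear estimation. \textit{IEEE Trans. Inf. Theory} 66.

Belili, N. and Heinich, H. (2000). Distances de Wasserstein et de Zolotarev. \textit{C. R. Acad. Sci. Paris} 330.

Chen, Y., Goldsmith, J. and Ogden, R. T. (2016). Variable selection in function-on-scalar regression. \textit{Stat} 5.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \textit{Probab. Theory Relat. Fields} 176.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \textit{Ann. Probab.} 48.

Fan, Z. and Reimherr, M. (2017). High-dimensional adaptive function-on-scalar regression. \textit{Econom. Stat.} 1.

Ghane, R., Malik, V. and Hassibi, B. (2026). A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

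Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \textit{IEEE Trans. Inf. Theory} 51.

Guo, D. and Verd\'u, S. (2005). Randomly spread CDMA: asymptotics via statistical physics. \textit{IEEE Trans. Inf. Theory} 51.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. \textit{Probab. Theory Relat. Fields} 173.

Mirshani, A. and Reimherr, M. (2019). Adaptive function-on-scalar regression with a smoothing elastic net. arXiv:1905.09881.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \textit{J. Funct. Anal.} 173.

Parodi, A. and Reimherr, M. (2018). Simultaneous variable selection and smoothing for high-dimensional function-on-scalar regression. \textit{Electron. J. Stat.} 12.

Payar\'o, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \textit{IEEE Trans. Inf. Theory} 55.

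Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. \textit{IEEE Trans. Inf. Theory} 62.

Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \textit{IEEE Trans. Inf. Theory} 65.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 45.

Tanaka, T. (2002). A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. \textit{IEEE Trans. Inf. Theory} 48.

Villani, C. (2009). \textit{Optimal Transport: Old and New}. Springer.

Zakai, M. (2005). On mutual information, likelihood ratios, and estimation error for the additive Gaussian channel. \textit{IEEE Trans. Inf. Theory} 51.

Zhu, J., Baron, D. and Krzakala, F. (2017). Performance limits for noisy multimeasurement vector problems. \textit{IEEE Trans. Signal Process.} 65.
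\par}

\newpage
\section*{Supplementary Material}
We first collect notation and standard facts, then prove four lemmas, and then turn to the results of the main text.

An \textit{observation of $U$ with precision $\Lambda$} is $\Lambda^{1/2}U+e$. By sufficiency, observations with independent noises are equivalent to one observation with the sum of their precisions. We write $\mcJ(U\mid\mathcal F)$ for the expectation of $\mcJ$ evaluated at the conditional law of $U$. Relative entropy is $D$, and $W_2$ is the quadratic Wasserstein distance. For $U\in\mbR^d$,
\begin{equation}\label{e:basic}
\mcJ(U)=\tfrac12\E\norm U^2-D(U+e\,\|\,e),\qquad \mcJ(U)\le\tfrac12\log\det(\Id+\Cov U).
\end{equation}
Let $\Gamma_\rho$ be the posterior covariance of $U$ at scalar precision $\rho$. Then
\begin{equation}\label{e:immse}
\frac d{d\rho}\mcJ(\sqrt\rho\,U)=\tfrac12\E\tr\Gamma_\rho,\qquad \frac d{d\rho}\E\tr\Gamma_\rho=-\E\tr\Gamma_\rho^2 .
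\end{equation}
The first identity holds for square integrable $U\in\mbH$ (Guo et al., 2005; Zakai, 2005). It shows that $\mcJ(\sqrt\rho\,U)$ is concave in $\rho$, with slope at most $\E\norm U^2/2$. We use the second (Payar\'o and Palomar, 2009) only for finitely supported laws.

We also use the HWI inequality (Otto and Villani, 2000; Villani, 2009, Corollary 20.13). If $Q$ is a nondegenerate Gaussian law on $\mbR^d$, and $\mu,\mu'$ have smooth positive densities and finite second moments, then
\begin{equation}\label{e:hwi}
D(\mu\,\|\,Q)\le D(\mu'\,\|\,Q)+W_2(\mu,\mu')\,\big\|\nabla\log(d\mu/dQ)\big\|_{L^2(\mu)} .
\end{equation}
Finally, if $n\sim\Poi(\nu)$, then $\E f(n+1)=\E[f(n)n/\nu]$. Hence, for $0\le f\le v$,
\begin{equation}\label{e:poi}
|\E f(n+k)-\E f(n)|\le kv/\sqrt\nu .
\end{equation}

The first lemma is a dimension-free form of the Wasserstein continuity of entropy (Polyanskiy and Wu, 2016).

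\begin{lemma}\label{l:cont}
For square integrable $U,U'\in\mbR^d$,
\[
\big|\mcJ(U)-\mcJ(U')-\tfrac12\E(\norm U^2-\norm{U'}^2)\big|\le W_2(U+e,U'+e)\,\big(\E\norm U^2+\E\norm{U'}^2\big)^{1/2}.
\]
For square integrable $U,U'\in\mbH$, we have $|\mcJ(U)-\mcJ(U')|\le2\norm{U-U'}_{L^2}(\norm U_{L^2}+\norm{U'}_{L^2})$.
\end{lemma}
\begin{proof}
The logarithmic gradient of the density of $U+e$ relative to $e$ is $\E[U\mid U+e]$. The first claim follows from \eqref{e:basic} and from \eqref{e:hwi} applied in both directions. It implies the second in finite dimensions. In $\mbH$, use that $\mcJ(U)$ is the limit of $\mcJ$ along increasing finite-dimensional projections of $U$.
\end{proof}

The next lemma combines Stein's method with the comparison between $W_2$ and the Zolotarev distance (Belili and Heinich, 2000; Rio, 2009). We need a version that tracks the size of the test function.

\begin{lemma}\label{l:stein}
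Let $Z\in\mbR^d$ be square integrable and $G\sim N(0,S)$ with $S\succ0$. Suppose that $\alpha,\kappa\geq0$ and that every smooth $1$-Lipschitz $F:\mbR^d\to\mbR^d$ satisfies
\[
\E\ip Z{F(Z)}-\E\ip S{\nabla F(Z)}\le\alpha+\kappa\norm{F(Z)}_{L^2}.
\]
Then $W_2^2(Z,G)\le8\alpha+64\kappa^2$.
\end{lemma}
\begin{proof}
By Brenier's theorem we may take $Z=\nabla\varphi(G)$ with $\varphi$ convex and $w:=\norm{Z-G}_{L^2}=W_2(Z,G)$. With $*$ denoting the convex conjugate, define
\[
\phi(y)=\norm y^2-(\varphi+\tfrac12\norm\cdot^2)^*(2y),\qquad\text{so that}\quad\nabla\phi(y)=2y-2\prox_\varphi(2y).
\]
The map $\Id-2\prox_\varphi$ is $1$-Lipschitz, so $\nabla\phi$ is $2$-Lipschitz. Since $\prox_\varphi(G+Z)=G$, the gradient at the midpoint $(G+Z)/2$ equals $Z-G$. Integrating along the segment from $G$ to $Z$, and using the Lipschitz bound, gives
\[
\phi(Z)-\phi(G)\ge\tfrac12\norm{Z-G}^2,\qquad\norm{\nabla\phi(G)}\le2\norm{Z-G}.
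\]
Let $G'$ be an independent copy of $G$. For $0<u<1$, the map $F_u(y)=\E\nabla\phi(uy+\sqrt{1-u^2}G')$ is smooth and $2$-Lipschitz. As $uG+\sqrt{1-u^2}G'$ has the law of $G$, we get $\norm{F_u(Z)}_{L^2}\le\norm{\nabla\phi(G)}_{L^2}+2w\le4w$. Gaussian integration by parts and the hypothesis for $F_u/2$ give
\[
\frac d{du}\E\phi(uZ+\sqrt{1-u^2}G')=\E\ip Z{F_u(Z)}-\E\ip S{\nabla F_u(Z)}\le2\alpha+4\kappa w .
\]
Therefore $w^2/2\le2\alpha+4\kappa w\le2\alpha+w^2/4+16\kappa^2$.
\end{proof}

We next show that a weak observation makes a posterior covariance stable. Regularizing a law in this way is the idea of stochastic localization (Eldan, 2020), which Eldan et al.\ (2020) used for central limit theorems.

\begin{lemma}\label{l:stable}
Let $V\in\mbR^d$ have a finitely supported conditional law given $\mathcal F$, and let $v=\E\norm V^2<\infty$. Let $a_r,\Gamma_r$ be its mean and covariance given $\mathcal F$ and an observation with precision $r$. Let $a_{r+t},\Gamma_{r+t}$ include a further independent observation with precision $t\in(0,1]$. For each $\eta>0$ there are a nonrandom $r\in(0,\eta]$ and a decomposition $\Gamma_{r+t}-\Gamma_r=D_1+D_2$ such that
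\[
\E\norm{a_{r+t}-a_r}^2+\E\norm{D_1}_1+\E\norm{D_2}_2^2\le5v\sqrt t/\eta .
\]
\end{lemma}
\begin{proof}
It suffices to bound the integral of the left side over $r\in(0,\eta]$ by $5v\sqrt t$. The first term equals $\E\tr\Gamma_r-\E\tr\Gamma_{r+t}$, so its integral is at most $tv$.

Put $A_r=\Id+\sqrt t\,\Gamma_r$ and
\[
D_2=\Gamma_{r+t}A_{r+t}^{-1}-\Gamma_rA_r^{-1}=t^{-1/2}(A_r^{-1}-A_{r+t}^{-1}).
\]
The remainder satisfies $\norm{D_1}_1\le\sqrt t\,(\tr\Gamma_r^2+\tr\Gamma_{r+t}^2)$. By \eqref{e:immse}, the integral of its expectation is at most $2v\sqrt t$.

The function $-\log\det$ is $1$-strongly convex on $\{0\prec S\preceq\Id\}$. Expanding it around $A_{r+t}^{-1}$ gives
\[
\tfrac12\norm{A_r^{-1}-A_{r+t}^{-1}}_2^2\le\log\det A_r-\log\det A_{r+t}+\tr A_r^{-1}(A_{r+t}-A_r).
\]
The last term has nonpositive expectation, by the law of total covariance. Also $0\le\E\log\det A_r\le v\sqrt t$. So the integral of $\E\norm{D_2}_2^2$ is at most $(2/t)\cdot t\cdot v\sqrt t=2v\sqrt t$.
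\end{proof}

\begin{definition}\label{d:subject}
Let $\bB=(B_1,\dots,B_m)$ take finitely many values in $(\mbR^d)^m$. A subject is a pair $(x,\,x^\top\bB+e)$, where $x\sim N(0,\tau\Id_m)$, $e$ and $\bB$ are independent. Let $\mcD_n$ consist of $n$ subjects with independent designs and noises, and put $H(n,m,\tau)=\MI(\bB;\mcD_n)$. Below, $x$ denotes a further independent design vector, $V=x^\top\bB$ and $v=\E\norm V^2$.
\end{definition}

The following central limit theorem is the main step. Reeves and Pfister (2019) proved approximate normality of a new outcome when $d=1$. The bounds here do not depend on $d$.

\begin{lemma}\label{l:clt}
Let $n\sim\Poi(\nu)$ be independent of the rest, $\mcD=\mcD_n$, and $\eta=\nu^{-1/32}\le1/2$. There are a random vector $a$ and a random matrix $M\succeq0$, with $\E\tr M\le v$, such that the following hold.
\begin{enumerate}
\item Let $\rho\in[0,1]$. Let $U$ be centered and $g$ standard normal, each independent of everything else. Then
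\[
\big|\mcJ(\sqrt\rho\,(U+V)\mid\mcD,x)-\mcJ(\sqrt\rho\,(U+M^{1/2}g)\mid M)\big|\le c\eta\,(v+\E\norm U^2).
\]
\item $\E\TV\big({\rm Law}(V+e\mid\mcD,x),\,N(a,\Id+M)\big)\le c\sqrt{\eta v}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: splitting the new subject.}
Let $k=\lceil\eta^{-7}\rceil$ and $t=(1+2\eta+k\eta)^{-1}\le\eta^6$. Realize $x$ as $k^{-1/2}\sum_{j=1}^kx_j$ with independent $x_j\sim N(0,\tau\Id_m)$, and put $V_j=x_j^\top\bB$. Take $r\le\eta$ from Lemma \ref{l:stable}, applied to $V_1$ and $\sigma(\mcD,x_1)$. Its bound is at most $5\eta^2v$.

Let $o_j=\sqrt r\,V_j+g_j$ with independent standard normal $g_j$. Let $a_j,\Gamma_j$ be the mean and covariance of $V_j$ given $(\mcD,x_j,o_j)$. Define
\[
\mcG=\sigma\big(\mcD,(x_j,o_j)_{j\le k}\big),\qquad a=k^{-1/2}\sum_ja_j,\qquad M=k^{-1}\sum_j\Gamma_j .
\]
Given $(\bB,\mcD)$, the pairs $(x_j,g_j)$ are independent and symmetric. Changing the sign of one pair leaves the corresponding posterior of $\bB$ unchanged, so $V_j-a_j$ is odd in $(x_j,g_j)$. These vectors are therefore orthogonal in $L^2$, and
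\begin{equation}\label{e:trace}
\E\norm{V-a}^2=\E\tr M\le v .
\end{equation}

Take independent $\zeta_0\sim N(0,\eta\Id)$ and $\zeta_1,\dots,\zeta_k\sim N(0,(1+2\eta)\Id)$. Set
\[
\zeta=\zeta_0+k^{-1/2}\sum_{j=1}^k\zeta_j,\qquad Z=V-a+\zeta,\qquad w_j=V_j+\zeta_j+\sqrt k\,\zeta_0 .
\]
Then $\zeta\sim N(0,s^2\Id)$ with $s^2=1+3\eta$. The noise in $w_j$ has covariance $t^{-1}\Id$, and its cross-covariance with $\zeta$ is $k^{-1/2}t^{-1}\Id$. For each $j$,
\begin{equation}\label{e:split}
\sqrt k\,(Z+a)=w_j+\sum_{l\ne j}(V_l+\zeta_l).
\end{equation}

\textbf{Step 2: three small quantities.}
Let $a_j',\Gamma_j'$ be the mean and covariance of $V_j$ given $(\mcD,x_j,o_j,w_j)$. Let $\hat a_j$ be its mean given $\mcG$, $w_j$ and $(V_l+\zeta_l)_{l\ne j}$. Define
\[
S_1=k^{-1/2}\sum_j(\hat a_j-a_j'),\qquad T=k^{-1/2}\sum_j(a_j'-a_j),\qquad S_2=\E[T\mid\mcG,\bB],\qquad M'=k^{-1}\sum_j\Gamma_j'.
\]
In $\hat a_j$, each $V_l$ with $l\neq j$ is observed with total precision $r+(1+2\eta)^{-1}\le1$. So $\E\norm{\hat a_j-a_j'}^2$ is at most the decrease in mean square error for $V_j$ caused by $k-1$ extra subjects. That error lies in $[0,v]$, so \eqref{e:poi} bounds the decrease by $kv/\sqrt\nu$. Hence
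\[
\E\norm{S_1}^2\le k^2v/\sqrt\nu\le4\eta^2v .
\]
The $j$th summand of $S_2$ is a function of $(\bB,\mcD,x_j,g_j)$. It is odd in $(x_j,g_j)$, because the noise in $w_j$ is symmetric. The summands are thus orthogonal, and $\E\norm{S_2}^2\le\E\norm{a_1'-a_1}^2\le5\eta^2v$. Finally, averaging the decompositions from Lemma \ref{l:stable} over $j$ gives
\[
M'-M=\bar D_1+\bar D_2,\qquad\E\norm{\bar D_1}_1+\E\norm{\bar D_2}_2^2\le5\eta^2v .
\]

\textbf{Step 3: a Stein identity.}
Condition on $\mcG$, write $\E_\mcG$ for the conditional expectation, and let $F$ be smooth and $1$-Lipschitz. By \eqref{e:split}, $Z$ is a function of the variables that define $\hat a_j$, for every $j$. Thus
\[
\E_\mcG\ip{V-a}{F(Z)}=\E_\mcG\ip{S_1+S_2}{F(Z)}+\E_\mcG\ip{T-S_2}{F(Z)} .
\]
Given $(\mcG,\bB)$, the last term is a covariance between functions of the Gaussian vector $(\zeta_0,\dots,\zeta_k)$. We use the classical identity
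\[
\Cov(f(\xi),\tilde f(\xi))=\int_0^1\E\ip{\nabla f(\xi)}{\nabla\tilde f(u\xi+\sqrt{1-u^2}\,\xi')}\,du
\]
for independent standard normal vectors $\xi,\xi'$. The Jacobian of $a_j'$ in $w_j$ is $t\Gamma_j'$. With the cross-covariance from Step 1, the identity gives
\[
\E_\mcG\ip{T-S_2}{F(Z)}=\E_\mcG\ip{M'}{K},\qquad
K=\int_0^1\E_{\zeta'}\nabla F\big(V-a+u\zeta+\sqrt{1-u^2}\,\zeta'\big)\,du,
\]
where $\zeta'$ is an independent copy of $\zeta$. The matrix $K$ satisfies
\[
\norm K_{op}\le1,\qquad\E_\mcG K=\E_\mcG\nabla F(Z),\qquad\E_\mcG\norm K_2^2\le\E_\mcG\norm{F(Z)}^2 .
\]
For the last bound, fix $V-a$ and write $F(V-a+\zeta)=\sum_{p\ge0}F_p(\zeta)$ in Hermite components. Then $K=\sum_{p\ge1}p^{-1}\nabla F_p$, whose second moment is $s^{-2}\sum_{p\ge1}p^{-1}\E\norm{F_p}^2$.

Now $M$ is $\mcG$-measurable, and $\E_\mcG\ip\zeta{F(Z)}=s^2\E_\mcG\tr\nabla F(Z)$. Therefore
\[
\E_\mcG\ip Z{F(Z)}-\E_\mcG\ip{s^2\Id+M}{\nabla F(Z)}=\E_\mcG\ip{S_1+S_2}{F(Z)}+\E_\mcG\ip{\bar D_1+\bar D_2}K .
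\]
Lemma \ref{l:stein} applies conditionally, with $\alpha=\E_\mcG\norm{\bar D_1}_1$ and $\kappa=(\E_\mcG\norm{S_1+S_2}^2)^{1/2}+(\E_\mcG\norm{\bar D_2}_2^2)^{1/2}$. By Step 2,
\begin{equation}\label{e:w2}
\E\,W_2^2\big({\rm Law}(Z\mid\mcG),\,N(0,s^2\Id+M)\big)\le c\eta^2v .
\end{equation}

\textbf{Step 4: removing the observations $o_j$.}
Apply to the pairs $(x_j,o_j)$ an orthogonal $k\times k$ matrix with first row $k^{-1/2}(1,\dots,1)$. The first new pair consists of $x$ and an observation of $V$ with precision $r$. The other $k-1$ pairs are equivalent to fresh subjects with added noise. The chain rule and \eqref{e:poi} give
\begin{equation}\label{e:remove}
\MI\big(V+e;(o_j)_j\mid\mcD,(x_j)_j\big)\le\mcJ(V\mid\mcD_n,x)-\mcJ(V\mid\mcD_{n+k-1},x)+\frac{rv}2\le\eta v .
\end{equation}

\textbf{Step 5: conclusion.}
For part 1, replacing the conditioning $(\mcD,x)$ by $\mcG$ lowers the first term by the conditional mutual information between $\sqrt\rho(U+V)+e$ and $(o_j)_j$. By data processing and \eqref{e:remove}, this is at most $\eta v$. Given $\mcG$ we may subtract $a$ from $V$.

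If $\rho\le s^{-2}$, then $\sqrt\rho(U+V-a)+e$ is obtained from $Z$ by contracting it and adding independent terms. Neither operation increases $W_2$. Apply Lemma \ref{l:cont} conditionally on $\mcG$, then \eqref{e:w2} and the Cauchy--Schwarz inequality. The second moments cancel in expectation by \eqref{e:trace}, and part 1 follows for these $\rho$. By \eqref{e:immse}, moving $\rho$ within $[s^{-2},1]$ changes each term by at most $c\eta(v+\E\norm U^2)$.

For part 2, put $S=s^2\Id+M$. Given $\mcG$, the logarithmic gradient of the density of $Z$ relative to $N(0,S)$ is
\[
\E_\mcG[S^{-1}Z-s^{-2}\zeta\mid Z]=\E_\mcG[S^{-1}(V-a)-s^{-2}MS^{-1}\zeta\mid Z].
\]
Its second moment is at most $\E_\mcG\norm{V-a}^2+\tr M$. By \eqref{e:hwi} and \eqref{e:w2}, the expected relative entropy is at most $c\eta v$. Pinsker's inequality bounds the expected total variation by $c\sqrt{\eta v}$. Dividing by $s$, this compares $(V-a)/s+e$ with $M^{1/2}g/s+e$. Removing the two factors $1/s$ costs at most $c\eta\sqrt v$. Finally, \eqref{e:remove} and Pinsker's inequality let us replace $\mcG$ by $(\mcD,x)$ in the law of $V+e$.
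\end{proof}

\section*{Proof of Theorem \ref{t:main}, part 1}
\textbf{Step 1: reductions.}
We may center $B$ and absorb $\sqrt\gamma$ into it, so take $\gamma=1$ and write $\Psi,\psi$ without parameters. Dividing each coordinate of $Y_n$ in the eigenbasis of $C$ by its error standard deviation gives $N^{-1/2}\sum_iX_{n,i}B_i+e_n$.

By Lemma \ref{l:cont}, the mutual information is continuous in $B\in L^2$ for fixed $N,I$. So is $\Psi(R)$, uniformly over $\mcR$. We may thus assume that $B$ takes finitely many values, spanning a space $\mbR^d$. The mutual information is then $H(N,I,1/N)$.

For a nonnegative convex $f$ and $R\in\mcR$, Jensen's inequality gives
\begin{equation}\label{e:peierls}
\tr f(R)=\sup\sum_jf(\ip{u_j}{Ru_j}),
\end{equation}
where the supremum is over finite orthonormal families. So compressing $R$ to $\mbR^d$ does not increase $\pen(R)$, and it leaves $\mcJ(R^{1/2}B)$ unchanged. Hence $\psi$ can be computed over $d\times d$ matrices, extended by the identity.

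\textbf{Step 2: upper bound.}
Fix $R$, $m$ and $\nu$, and let $\tau=1/\nu$. Let $f(t)$ be the information about $\bB$ in $\Poi((1-t)\nu)$ subjects together with an observation of every $B_i$ with precision $tR$. Let $\bar M=\tau\sum_i\E\Cov(B_i\mid\text{these data})$. By \eqref{e:basic} and concavity, one more subject adds at most $\frac12\log\det(\Id+\bar M)$. With \eqref{e:immse},
\[
f'(t)\ge\frac\nu2\big(\tr R\bar M-\log\det(\Id+\bar M)\big)\ge-\frac\nu2\pen(R).
\]
The last inequality is $\log\det A\le\tr(A-\Id)$ for $A=R^{1/2}(\Id+\bar M)R^{1/2}$. Integration over $[0,1]$ gives
\begin{equation}\label{e:upper}
\E H(\Poi(\nu),m,1/\nu)\le m\,\mcJ(R^{1/2}B)+\frac\nu2\pen(R).
\end{equation}
Take $\nu=N$ and $m=I$. Each subject contributes at most $I\mcE/(2N)$, so $H(N,I,1/N)\le I\psi+I\mcE/(2\sqrt N)$.

\textbf{Step 3: growing the model.}
For the lower bound we follow the scheme of Aizenman et al.\ (2003), which Lelarge and Miolane (2019) used for inference problems. Let $\nu=\delta u$, take independent $n\sim\Poi(\nu)$ and $m\sim\Poi(u)$, and set
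\[
h(u)=\E H(n,m,1/\nu).
\]
Both $H$ and $\tau\partial_\tau H$ lie in $[0,nm\tau\mcE/2]$. So $h(0+)=0$, and we may differentiate term by term. By \eqref{e:upper}, $h(u)\le u\psi$.

The increments of $H$ are $\mcJ(V\mid\mcD_n,x)$ in $n$, and
\[
\Delta(n,m):=H(n,m+1,\tau)-H(n,m,\tau)=\MI(B_{m+1};\text{data with $m+1$ predictors})
\]
in $m$. The first decreases in $n$, since conditioning reduces entropy. The second decreases in $m$, by data processing. Two applications of Jensen's inequality give $H(N,I,1/N)\ge h(I)$.

Given $m$, put $j(\rho)=\mcJ(\sqrt\rho\,V\mid\mcD_n,x)$, averaged over $n$. By \eqref{e:immse} and exchangeability, $\tau\partial_\tau H$ is $n/2$ times the mean square error of $V$ given $(\mcD_{n-1},x,V+e)$. Its average over $n$ is $\nu j'(1)$. Therefore
\begin{equation}\label{e:deriv}
h'(u)=\E\Delta(n,m)+\delta\,\E\big[j(1)-j'(1)\big].
\end{equation}
In Steps 4 and 5 we assume $\nu\ge2^{32}$ and condition on $m$, so that $v=m\mcE/\nu$. Take $M$ from Lemma \ref{l:clt} and set $R_u=(\Id+M)^{-1}$.

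\textbf{Step 4: a new predictor.}
For $n\ge1$, rotate the $n$ subjects so that the design column of predictor $m+1$ becomes $(0,\dots,0,\chi)$, where $\chi$ is its length. The other columns and the noises keep their laws. The informative part of the data becomes
\begin{equation}\label{e:rotate}
\big(\mcD_{n-1},\ x,\ \chi,\ \chi B_{m+1}+V+e\big),
\end{equation}
where $\mcD_{n-1}$ and $V$ involve only the first $m$ predictors. Hence
\[
\Delta(n,m)=\mcJ(\chi B+V\mid\mcD_{n-1},x,\chi)-\mcJ(V\mid\mcD_{n-1},x).
\]
Averaging over $n$, we have $\E(\chi-1)^2\le\E(\chi^2-1)^2=3/\nu$. By Lemma \ref{l:cont} and \eqref{e:poi}, replacing $\chi$ by $1$ and then $n-1$ by $n$ costs at most $c(\mcE+v)/\sqrt\nu$. Apply Lemma \ref{l:clt} with $U=B$ and with $U=0$. For fixed $M$, the chain rule gives $\mcJ(B+M^{1/2}g)-\mcJ(M^{1/2}g)=\mcJ(R_u^{1/2}B)$. Thus
\[
\E\Delta(n,m)\ge\mcJ(R_u^{1/2}B\mid R_u)-c\eta(\mcE+v).
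\]

\textbf{Step 5: a new subject.}
Let $j_0(\rho)=\frac12\E\log\det(\Id+\rho M)$. Lemma \ref{l:clt} gives $|j-j_0|\le c\eta v$ on $[0,1]$. Both functions are concave, so
\[
j'(1)\le\frac{j(1)-j(1-\sqrt\eta)}{\sqrt\eta}\le j_0'(1-\sqrt\eta)+c\sqrt\eta\,v\le j_0'(1)+c\sqrt\eta\,v .
\]
The last step uses $j_0'(\rho)\le j_0'(1)/\rho$ for $\rho\le1$, and $j_0'(1)\le v/2$. Also
\[
j_0(1)-j_0'(1)=\tfrac12\E\tr\big(-\log R_u-(\Id-R_u)\big)=\tfrac12\E\pen(R_u).
\]

\textbf{Step 6: integration.}
The average of $v$ over $m$ is $\mcE/\delta$. Substituting Steps 4 and 5 into \eqref{e:deriv} yields
\begin{equation}\label{e:key}
h'(u)+c\,\mcE(1+\delta^{-1})(\delta u)^{-1/64}\ge\E\Psi(R_u)\ge\psi .
\end{equation}
No concentration of $R_u$ is needed here. For $\nu<2^{32}$, \eqref{e:key} holds with $R_u=\Id$, because $h'\ge0$ by \eqref{e:deriv} and $\Psi(\Id)\le\mcE/2$. Integrating over $(0,I]$ gives $h(I)\ge I\psi-cI\mcE(1+\delta^{-1})N^{-1/64}$. \qed

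\section*{Proof of Lemma \ref{l:min}}
\textbf{Part 1.}
On $(0,1]$, the function $y-1-\log y-\frac12(y-1)^2$ is nonnegative and convex. So, for a minimizing sequence $R_l$, the operators $R_l-\Id$ are bounded in $\norm\cdot_2$. Their spectra also stay away from $-1$, as $\pen(R_l)$ is bounded. Pass to a subsequence along which they converge weakly to $R-\Id$.

If $B$ is finite-dimensional, $\mcJ(\sqrt\gamma R_l^{1/2}B)$ depends continuously on a finite compression of $R_l$, so it converges to its value at $R$. Lemma \ref{l:cont} extends this to all $B$. By \eqref{e:peierls}, both $\frac12\norm{\cdot-\Id}_2^2$ and $\pen-\frac12\norm{\cdot-\Id}_2^2$ are weakly lower semicontinuous. Hence $R$ is a minimizer, and both quantities converge to their values at $R$. Weak convergence together with convergence of norms gives $\norm{R_l-R}_2\to0$.

\textbf{Part 2.}
Truncating the eigenvalues of a positive operator at $1$ increases neither term of $\Psi_{\delta,\gamma}$. The constraint $R\preceq\Id$ can therefore be dropped. Differentiating at a minimizer in a rank-one direction $A\succeq0$ gives, by \eqref{e:immse},
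\[
\gamma\tr A\Sigma(R)+\delta\tr A(\Id-R^{-1})=0 .
\]
This proves the equation. In particular, $\Id-R$ is trace class.

\textbf{Part 3.}
For a bounded $\Theta\succeq0$, let $\psi[\Theta]$ be the value of $\psi(\delta,1)$ for the law of $\Theta^{1/2}B$. The function $\psi$ is concave, hence continuous, in $\delta$. So by Theorem \ref{t:main}, part 1, $\psi[\Theta]$ is the limiting information per predictor when the outcomes have precision $\Theta$. Information from conditionally independent observations is submodular, which gives
\[
\psi[\Theta+A_1+A_2]+\psi[\Theta]\le\psi[\Theta+A_1]+\psi[\Theta+A_2]\qquad\text{for }A_1,A_2\succeq0 .
\]
Let $A$ be self-adjoint and of finite rank with $\norm A_{op}\le1$. Choose $\Theta=\gamma(1-t)\Id$ and $A_{1,2}=\gamma t(\Id\pm A)$ for small $t>0$. Then
\begin{equation}\label{e:sub}
\psi(\delta,\gamma+\gamma t)+\psi(\delta,\gamma-\gamma t)\le\psi[\gamma(\Id+tA)]+\psi[\gamma(\Id-tA)].
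\end{equation}
If $R$ minimizes $\Psi_{\delta,\gamma}$, use the trial operator $(\Id\pm tA)^{-1/2}R(\Id\pm tA)^{-1/2}$ on the right. It leaves the information term unchanged, and expanding its penalty gives
\[
\psi[\gamma(\Id\pm tA)]\le\psi(\delta,\gamma)\pm\frac{\delta t}2\tr A(\Id-R)+O(t^2).
\]
The function $\psi(\delta,\cdot)$ is concave, so it is differentiable outside a countable set. At a point of differentiability, the left side of \eqref{e:sub} is $2\psi(\delta,\gamma)+o(t)$. Using minimizers $R_1$ and $R_2$ for the two terms on the right gives $\tr A(R_2-R_1)\ge0$ for all such $A$. Hence $R_1=R_2$. \qed

\section*{Proof of Lemma \ref{l:gp}}
The law of $B$ is invariant under changing the sign of any one coordinate. A unique minimizer commutes with all these reflections, so it is diagonal. The $z_j$ are then independent $N(0,1)$ variables if $B=0$, and independent $N(0,1+\lambda_j)$ variables otherwise. Bayes' rule gives $q$, and the series converges because $\sum_j\lambda_j<\infty$. The $j$th coordinate of $B$ has variance $\pi\theta_j$ and posterior mean $q\sqrt{\theta_j\lambda_j}\,z_j/(1+\lambda_j)$. Substituting its mean square error into part 2 of Lemma \ref{l:min} gives the second equation. \qed

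\section*{Proof of Theorem \ref{t:main}, part 2}
Let $f(\gamma)$ be the mutual information divided by $I$. By \eqref{e:immse}, $f'=\delta\PE/2$. The function $\Psi_{\delta,\cdot}(R_\gamma)$ touches $\psi(\delta,\cdot)$ from above at $\gamma$. Where $\psi$ is differentiable in $\gamma$, \eqref{e:immse} and Lemma \ref{l:min} therefore give
\[
\psi'(\gamma)=\tfrac12\tr R_\gamma\Sigma(R_\gamma)=\frac\delta{2\gamma}\tr(\Id-R_\gamma).
\]
Both $f$ and $\psi$ are concave with slopes in $[0,\mcE/2]$. On $[0,3]$ they differ by at most $\omega=c\,\mcE(1+\delta^{-1})N^{-1/64}$. For $0<t\le1$ and almost every $\gamma\in[1,2]$, it follows that
\[
|f'(\gamma)-\psi'(\gamma)|\le\psi'(\gamma-t)-\psi'(\gamma+t)+2\omega/t .
\]
The integral of the right side over $[1,2]$ is at most $t\mcE+2\omega/t$. Take $t=N^{-1/128}$ and multiply by $2/\delta$. \qed

\section*{Proof of Theorem \ref{t:risk}}
\textbf{Part 1.}
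Center $B$, shifting the loss accordingly, and scale the loss to $[0,1]$. Let $\risk(\Lambda)$ be the Bayes risk from an observation of $B$ with precision $\Lambda$. Bayes risks are $1$-Lipschitz in the total variation of the joint law of parameter and data. So $\risk$ is continuous in operator norm.

Fix $\delta',\gamma'>0$ and $0<b_1<b_2$. Consider a Poisson experiment with one target predictor, $\Poi(u)$ nuisance predictors, $\Poi(\delta'u)$ subjects, white noise and design variance $\gamma'/(\delta'u)$. We claim that, for some $u_N\in[b_1I,b_2I]$, all limit points of its Bayes risk lie in
\begin{equation}\label{e:interval}
\big[\min_R\risk(\gamma'R),\ \max_R\risk(\gamma'R)\big],
\end{equation}
where $R$ ranges over the minimizers of $\Psi_{\delta',\gamma'}$.

Replace each nuisance coefficient by a centered, finitely valued approximation at $L^2$ distance at most $1/N$. This changes the joint law of target and data by $O(N^{-1/2})$ in total variation. The corresponding functional differs from $\Psi_{\delta',\gamma'}$ by $o(1)$, uniformly on $\mcR$.

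Apply \eqref{e:key} to the approximating law, scaled by $\sqrt{\gamma'}$. Since $h(u)\le u\psi$, the difference between the outer members of \eqref{e:key} is nonnegative and has integral $o(I)$ over $(0,b_2I]$. So there are $u_N\in[b_1I,b_2I]$ with $\E\Psi_{\delta',\gamma'}(R_{u_N})\to\psi(\delta',\gamma')$. By Lemma \ref{l:min}, the distance from $R_{u_N}$ to the set of minimizers tends to zero in probability.

After rotation, the data have the form \eqref{e:rotate}, with target $\sqrt{\gamma'}B$. Replacing $\chi$ by $1$ and $n-1$ by $n$ changes the risk by $o(1)$. Given $(\mcD,x)$, what remains is a shift experiment with noise $V+e$. This noise is exactly white outside the span of the nuisance coefficients. By part 2 of Lemma \ref{l:clt}, the Bayes risk is $\E\risk(\gamma'R_{u_N})+o(1)$. This proves the claim.

For small $t>0$, choose $(\delta',\gamma')=(1-3t)(\delta,\gamma)$ and $[b_1,b_2]=[1+t,1+2t]$. With probability tending to one, the Poisson experiment has fewer than $N$ subjects and more than $I$ predictors. Its design variance $\gamma/(\delta u_N)$ is eventually below $\gamma/N$. It can then be simulated from the original data by discarding subjects, adding noise and adding predictors. So its Bayes risk is at least the original one, up to $o(1)$.

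The choices $(\delta',\gamma')=(1+3t)(\delta,\gamma)$ and $[b_1,b_2]=[1-2t,1-t]$ give the reverse comparison. As $t\to0$, minimizers of $\Psi_{\delta',\gamma'}$ have bounded penalties and form minimizing sequences for $\Psi_{\delta,\gamma}$. They converge to $R_\star$ by Lemma \ref{l:min} and uniqueness. Both intervals \eqref{e:interval} therefore shrink to $\risk(\gamma R_\star)$.

\textbf{Part 2.}
By exchangeability, the sum is $I/N$ times the minimum mean square error for $AB_1$. Replace the target by $AB_1\mathbf 1\{\norm{B_1}\le b\}$. In any experiment, this changes the square root of that error by at most $\norm{AB\mathbf 1\{\norm B>b\}}_{L^2}$. For the truncated target, actions may be restricted to a ball, so part 1 applies. Letting $b\to\infty$ gives the limit $\delta^{-1}\tr A\Sigma(R_\star)A^*$. Part 2 of Lemma \ref{l:min} turns this into the stated expression.

\textbf{Part 3.}
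The loss is a sum over predictors. By exchangeability, the infimum is the Bayes risk for deciding whether $B_1=0$ under zero-one loss. Apply part 1. \qed

\end{document}
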